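# Convex Optimal Control Problems with Piecewise Linear Costs: Time Decomposition and a Strongly Polynomial Algorithm in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

*Abstract*—**A deterministic strongly polynomial algorithm is given for discrete-time optimal control with linear dynamics, polyhedral constraints, and convex piecewise linear costs, when the state and control dimensions are fixed. The number of arithmetic operations is polynomial in the horizon and in the number of constraints and cost pieces, and does not depend on the numerical data. The algorithm returns an exact optimal trajectory and linear incentives that support it. The same result holds for all linear programs of bounded treewidth, which settles Smale's ninth problem for this class. The degree of the polynomial grows linearly with the dimension or the treewidth. The method is a multilevel time decomposition in which each subproblem reports only a few linear inequalities at a time.**

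## I. Introduction

Chang, Jin, Luh, and Miao [1] observed that a long horizon is a source of difficulty separate from the dimension of the state. They divided the horizon into subproblems and proved that, for strictly convex problems, linear terminal incentives suffice to coordinate them. Their gradient method approaches the right incentives in the limit. This leaves the question of how much work the horizon alone requires if an exact solution is wanted. The question has a precise form for piecewise linear costs, where the problem is a staircase linear program [2]. Is there an algorithm whose operation count is polynomial in the horizon, whatever the data? For general linear programs this is Smale's ninth problem [3].

Existing methods do not answer it even in fixed dimension. The algorithm of Dong, Lee, and Ye [4] is nearly linear in the horizon, but its work depends on the accuracy and the scale of the data. Tardos's bound [5] depends on the encoding length of the constraint matrix, which here contains the dynamics. Log-barrier methods can take exponentially many iterations on problems with two states [6]. Strongly polynomial algorithms are known for a fixed number of variables [7], for two nonzero entries per row or per column [8], and for bounded treedepth [9]. The last is the closest result, but the treedepth of a chain grows with its length. For a fixed dimension of at least two and horizon $N$, the best published data-independent bound we know is that for general linear programs, $\exp(O(\sqrt{N\log N}))$ expected operations [10], [11].

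We obtain a polynomial bound for every fixed dimension, and more generally for every fixed treewidth. Several ingredients are borrowed. The elimination of interior variables followed by pruning appears in [12]. We select inequalities by Clarkson's reweighting [13], made deterministic with nets as in [14]. We summarize a stream of points by the merge-and-reduce technique [15], and we run copies of a procedure on guessed subsequences of its input, as in agnostic online learning [16]. The new step is the combination in Lemmas 5 and 6. It restores the accuracy lost at each level of the hierarchy with only polylogarithmically many copies, so that the total overhead remains polynomial.

Section II states the problem and its decomposition. Section III gives the main theorem and constructs the coordination scheme. Section IV assembles the algorithm and counts its operations. Section V discusses the limits of the result.

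## II. Problem Statement

The control problem is

$$(P):\quad \min\ J=g_N(x_N)+\sum_{i=0}^{N-1}g_i(x_i,u_i) \tag{2.1}$$

subject to

$$x_{i+1}=A_ix_i+B_iu_i+a_i,\qquad (x_i,u_i)\in Z_i,\qquad 0\le i<N, \tag{2.2}$$

with $x_0$ given and $x_N\in Z_N$. Here $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$, and $n,N\ge1$. Each $g_i$ is given as a maximum of affine functions, and each $Z_i$ by linear inequalities. Let $L$ be the total number of these affine functions and inequalities, so that $L\ge N+1$. No controllability, boundedness, or nondegeneracy is assumed.

Let $N=MT$. As in [1], subproblem $(P-j)$, $1\le j<M$, with incentive $p_j$ is

$$(P-j):\quad \min\ \sum_{i=(j-1)T}^{jT-1}g_i(x_i,u_i)+p_j^{\top}x_{jT}, \tag{2.3}$$

subject to (2.2) on its own stages, with $x_{(j-1)T}$ given. Subproblem $(P-M)$ uses $g_N$ and $Z_N$ in place of an incentive.

We also treat the linear program

$$(LP):\quad \min\ c^{\top}z\quad\text{subject to}\quad Gz\ge b. \tag{2.4}$$

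Its *incidence graph* has a vertex for each row and each column of $G$, and an edge for each nonzero entry. A *tree decomposition* assigns a set of vertices, called a bag, to each node of a tree. Every edge must lie in a bag, and the bags containing any one vertex must form a nonempty connected subtree. The *treewidth* is the least $w$ for which all bags can have at most $w+1$ elements.

An *operation* is an addition, subtraction, multiplication, division, or comparison of real numbers, or an elementary bookkeeping step. An algorithm is *strongly polynomial* if its operation count is polynomial in the number of input entries and, for rational input, all numbers produced have polynomial encoding length. The notation $O(\cdot)$ hides absolute constants only. The symbol $C(\cdot)$ denotes a function of its argument alone, which may change from line to line.

Both problems will be reduced to the following hierarchy. A *tree system* of width $d\ge1$ and depth $\ell\ge1$ is a complete binary tree with $\ell$ levels. Each node $v$ carries a vector $y_v\in\mathbb R^d$ and a list of at most $4d$ linear inequalities in $y_v$ and the vectors of its children. Define

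$$Y_v=\{y_v:\ y_v\text{ extends to a solution of all inequalities in the subtree of }v\}. \tag{2.5}$$

For $(P)$, one may think of $v$ as a time interval obtained by repeated halving, and of $y_v$ as its boundary variables. A *cut* is an affine function $f$ on $\mathbb R^d$. A point $y$ *satisfies* $f$ if $f(y)\ge0$ and *violates* it otherwise. A cut is *valid at $v$* if every point of $Y_v$ satisfies it.

## III. Coordination by Linear Cuts

*Theorem 1:* There are a deterministic algorithm and an absolute constant $\alpha$ with the following properties.

a) Let $G$ have $s\ge2$ rows and columns in total, and let its incidence graph have treewidth at most $w$, where $w\ge1$. In at most $C(w)s^{\alpha w}$ operations, the algorithm finds that $(LP)$ is infeasible, finds that it is unbounded, or returns optimal primal and dual solutions.

b) In at most $C(n+m)L^{\alpha(n+m)}$ operations, the algorithm finds that $(P)$ is infeasible, finds that it is unbounded, or returns an optimal trajectory $(x^*,u^*)$ and incentives $p_1,\dots,p_{M-1}$. For each $j$, the $j$th segment of this trajectory is an optimal solution of $(P-j)$ started from $x^*_{(j-1)T}$.

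c) For fixed $w$ in a), and for fixed $n$ and $m$ in b), the algorithm is strongly polynomial.

*Proof:* Lemmas 1–7 give a feasibility test. Part a) is then Lemma 8 and part b) is Lemma 9. Part c) follows from the bounds on encoding length in Lemmas 7 and 8.

*Lemma 1:* Consider a system of linear inequalities and equations with $s\ge2$ rows and columns, whose incidence graph has treewidth at most $w$. In $C(w)s^{O(1)}$ operations one can construct a tree system of width $3w+3$ and depth $O(\log s)$ that is solvable if and only if the given system is. Its coefficients are $0$, $\pm1$, and entries of the given system up to sign.

*Proof:* A tree decomposition of width at most $w$ can be found in $C(w)s$ steps [17]. It can be converted within the stated bound into a rooted binary one of depth $O(\log s)$, with bags of size at most $3w+3$ [18]. Complete the tree with empty bags. Assign each nonzero entry $G_{ij}$ to one node whose bag contains row $i$ and column $j$.

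Give $y_v$ a coordinate for each element of the bag of $v$, and leave its other coordinates free. For a column $j$ in this bag, require $y_{v,j}=y_{v',j}$ for each child $v'$ whose bag contains $j$. For a row $i$ in this bag, require

$$y_{v,i}=\sum_{v'}y_{v',i}+\sum_j G_{ij}y_{v,j}. \tag{3.1}$$

The first sum is over children whose bags contain $i$, and the second is over entries assigned to $v$. At the highest node containing $i$, also require $y_{v,i}\ge b_i$, or $y_{v,i}=b_i$ if the row is an equation.

By connectedness, all copies of column $j$ have a common value $z_j$, and the highest copy of row $i$ equals $\sum_jG_{ij}z_j$. The two systems are therefore equivalent. Each element of a bag contributes at most four inequalities. ∎

Dynamic programming would now compute the sets $Y_v$. They can have exponentially many faces even in the plane.

*Example 1:* Following the reflection construction of [19], let $x_i=(\xi_i,\eta_i)$, $x_0=0$, and

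$$\xi_{i+1}=\xi_i+2u_i,\qquad \eta_{i+1}=\eta_i+2^{i+2}u_i,\qquad 0\le u_i\le 2^i-\xi_i. \tag{3.2}$$

The control $u_i=0$ fixes the state. The largest control is an affine map of the state that sends $(\xi,\xi^2)$ to the point of the same parabola with abscissa $2^{i+1}-\xi$. By induction, the reachable set at stage $i\ge1$ is the convex hull of the $2^{i-1}+1$ points $(\xi,\xi^2)$ with $\xi=0,2,\dots,2^i$.

We shall therefore keep only a few valid cuts at a time. The next lemma collects the standard computations needed.

*Lemma 2:*

a) A solution of $r$ linear inequalities in $q$ unknowns can be found, or shown not to exist, in $(r+q+1)^{O(q)}$ operations.

b) Given $r$ inequalities in $(y,z)\in\mathbb R^d\times\mathbb R^q$, one can list at most $(r+1)^{q+1}$ cuts whose common solutions are exactly the $y$ that extend to a solution. This takes $d(r+q+1)^{O(q)}$ operations.

c) For affine functions $\phi_1,\dots,\phi_r$ on $\mathbb R^q$, there are at most $(r+1)^q$ sets of the form $\{i:\phi_i(\xi)<0\}$. They can be listed, each with a witness $\xi$, in $(r+q+1)^{O(q)}$ operations.

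d) Let a finite set have positive weights, and let $\nu\ge1$ subsets each carry at least a fraction $\epsilon$ of the total weight. A set of at most $1+\epsilon^{-1}\ln\nu$ elements meeting all of them can be found in polynomially many operations.

e) Given $y^1,\dots,y^K\in\mathbb R^d$, one can find in $(K+d)^{O(d^2)}$ operations a *centerpoint* $\bar y$. This means that, for every cut $f$, at least $K/(d+1)$ indices $t$ satisfy $f(y^t)\ge f(\bar y)$.

*Proof:* a) A nonempty polyhedron contains the entire solution set of some at most $q$ of its inequalities, taken as equations [20]. Test one solution of each such subsystem.

b) By Farkas' lemma, it suffices to use the extreme rays of the cone of nonnegative combinations in which $z$ cancels. Each ray is determined by its support, which has at most $q+1$ elements. Enumerate the supports, including the empty one, which gives the zero cut.

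c) Fix a witness for each set. Adding a small positive constant to every $\phi_i$ preserves these sets and moves the witnesses off all the hyperplanes $\phi_i=0$. The hyperplanes form at most $\sum_{i\le q}\binom ri\le(r+1)^q$ open regions, which proves the count. To list the sets, introduce one function at a time and test both extensions of each current set by a). Strict inequalities are handled by writing $\xi=\xi'/\theta$ with $\theta\ge1$, and requiring $\theta\phi_i(\xi'/\theta)\le-1$.

d) By averaging, some element lies in at least a fraction $\epsilon$ of the subsets not yet met. After $t$ greedy choices, at most $\nu e^{-\epsilon t}$ subsets remain.

e) This is Rado's centerpoint theorem [21]. Consider the convex hulls of all subfamilies with more than $dK/(d+1)$ members. Any $d+1$ such subfamilies share a member, so by Helly's theorem the hulls intersect. Every common point is a centerpoint, since otherwise a cut would separate it from one of the hulls.

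An extreme point of the intersection is the only common point of the affine hulls of the smallest faces containing it. At most $d$ of these affine hulls suffice to determine it, and each is spanned by at most $d+1$ of the $y^t$. Enumerate the resulting candidates. Test each by applying c) to the quantities $f(y^t)-f(\bar y)$, viewed as functions of the coefficients of $f$. ∎

We now fix a tree system and group its levels. Let $k=2^\gamma$ be the least power of two such that

$$k\ge256,\qquad k\ge d+1,\qquad k^2\ge\ell. \tag{3.3}$$

Add fewer than $\gamma$ levels of nodes with empty lists at the bottom, so that there are $H\gamma$ levels for an integer $H$. For $1\le j\le H$, the nodes at distance $(H-j)\gamma$ from the root have *rank* $j$.

The *successors* of a ranked node $v$ are its descendants at distance $\gamma$. There are $k$ of them, or none if $v$ has rank 1. The *local system* of $v$ consists of the lists of $v$ and of its descendants at distance less than $\gamma$. It has fewer than $4dk$ inequalities, in $y_v$ and at most $2k-2$ other vectors. Put

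$$K=k^6,\qquad W=k^{14(d+1)},\qquad S_0=1,\qquad R_j=KS_{j-1},\qquad S_j=4kR_j. \tag{3.4}$$

Each $S_j$ is a power of two. For $j\le H$,

$$\log_2S_j\le8H\gamma\le8(k^2+k)\le k^3. \tag{3.5}$$

The next lemma plays the role that the sufficiency of linear incentives plays in [1]. One linear term for each subproblem accounts for a valid cut at the level above.

*Lemma 3:* Let $f$ be valid at a ranked node $v$. There are cuts $f_{v'}$, valid at the successors $v'$, with the following property. Every solution of the local system with $f(y_v)<0$ has $f_{v'}(y_{v'})<0$ for some $v'$.

*Proof:* Write each inequality in the subtree of $v$ as an affine function required to be nonnegative. Let $\tilde f=f$ if $Y_v\ne\emptyset$, and $\tilde f=-1$ otherwise. By Farkas' lemma, $\tilde f(y_v)$ is identically a nonnegative combination of these functions plus a nonnegative constant.

Let $f_{v'}$ be the part of the combination that comes from the subtree of $v'$. The vectors of proper descendants of $v'$ occur nowhere else in the identity, so they cancel within this part. Thus $f_{v'}$ depends only on $y_{v'}$, and it is valid at $v'$. At a solution of the local system the remaining terms are nonnegative. Hence $\sum_{v'}f_{v'}(y_{v'})\le\tilde f(y_v)<0$. ∎

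A *coordinator of length $R$ at $v$* is a deterministic procedure that operates for $R$ rounds. Before each round it posts a list of cuts valid at $v$. It then receives a point that satisfies all the posted cuts. The point is otherwise arbitrary and need not belong to $Y_v$. A *run* is a sequence of $R$ points received in this way.

- The coordinator is *weak* if, in every run, each valid cut is satisfied by at least $R/(2k)$ of the points.
- It is *strong* if, in every run, each valid cut is violated by at most $R/(2k)$ of the points.

Both conditions concern all valid cuts, including those never posted.

*Lemma 4:* Let $v$ have rank $j$. Suppose each successor has a strong coordinator of length $S_{j-1}$ that posts at most $k^7W$ cuts at a time. Then $v$ has a weak coordinator of length $R_j$ that posts at most $k^7$ cuts at a time.

*Proof:* Divide the $R_j$ rounds into $S_{j-1}$ epochs of $K$ rounds. The successors' coordinators advance once per epoch.

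At the start of an epoch, join the local system of $v$ with the cuts currently posted by the successors. This *joined system* has $r$ inequalities, where $r+1\le k^9W\le k^{15k}$. Eliminate its at most $(2k-2)d$ unknowns other than $y_v$ by Lemma 2b). The resulting cuts $f_1,\dots,f_\mu$ are valid at $v$, and

$$\mu\le(k^9W)^{2kd},\qquad \log_2\mu\le30k^3\gamma\le k^4. \tag{3.6}$$

Give each of them weight 1, and let $\epsilon=1/(2(d+1))$.

In each round, list the sets $\{i:f_i(y)<0\}$, $y\in\mathbb R^d$, that carry at least a fraction $\epsilon$ of the weight. By Lemma 2c) and d), we can find a set of indices meeting all of them, of size at most

$$1+2(d+1)d\ln(\mu+1)\le k^7.$$

Post the corresponding cuts. The point received satisfies them, so the cuts it violates carry less than a fraction $\epsilon$ of the weight. Double the weights of those cuts.

The total weight grows by a factor of at most $1+\epsilon$ per round. If $f_i$ is violated $e_i$ times during the epoch, then $2^{e_i}\le\mu(1+\epsilon)^K$. Therefore

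$$e_i\le k^4+\frac{1.45K}{2(d+1)}<\frac K{d+1}. \tag{3.7}$$

At the end of the epoch, compute a centerpoint $\bar y$ of its $K$ points. If $f_i(\bar y)<0$, the centerpoint property for $-f_i$ would give at least $K/(d+1)$ violations of $f_i$, contrary to (3.7). Thus $\bar y$ satisfies every $f_i$ and extends to a solution of the joined system. Find such an extension by Lemma 2a), and pass its component $y_{v'}$ to each successor $v'$. This component satisfies the cuts posted by $v'$, as required.

To prove weakness, take a run and a cut $f$ valid at $v$. Let $f_{v'}$ be as in Lemma 3. In each epoch with $f(\bar y)<0$, some successor receives a point violating its $f_{v'}$. The successors' coordinators are strong, so there are at most $k\cdot S_{j-1}/(2k)=S_{j-1}/2$ such epochs. There are none if $j=1$.

In each other epoch, at least $K/(d+1)$ points satisfy $f$, by the centerpoint property. In total, at least $S_{j-1}K/(2(d+1))\ge R_j/(2k)$ points satisfy $f$. ∎

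Lemma 4 consumes strong coordinators and produces only a weak one. To regain strength, we would like to give the weak coordinator just the points that violate a particular valid cut. That cut is unknown. Tracking all possibilities exactly would cost a polynomial factor at every rank, which is too much. Approximate tracking is far cheaper.

*Lemma 5:* Let $S$ be a power of two with $k\le S\le2^{k^3}$, and let points $y^1,\dots,y^S\in\mathbb R^d$ arrive one at a time. For a cut $f$, write $V(f)=\{t:f(y^t)<0\}$. With $S^{O(d)}$ operations per point, one can maintain families $\mathcal F_t$ of subsets of $\{1,\dots,t\}$, starting from $\mathcal F_0=\{\emptyset\}$, such that:

i) $|\mathcal F_t|\le W$;

ii) if $F\in\mathcal F_t$, then $F\setminus\{t\}\in\mathcal F_{t-1}$;

iii) for every cut $f$, some $F\in\mathcal F_S$ satisfies $|F\triangle V(f)|\le S/k^3$.

*Proof:* Let $\epsilon=k^{-6}$. We keep the indices received so far partitioned into consecutive blocks whose sizes are powers of two. Each block $B$ has a sample $A_B\subseteq B$. Let $A$ be the union of the samples, and call $V(f)\cap A$ the *signature* of $f$.

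For each signature $\sigma$ we store a set $F_\sigma$. The invariant is that, for every signature $\sigma$, block $B$, and cut $f$,

$$V(f)\cap A_B=\sigma\cap A_B\quad\Longrightarrow\quad|(F_\sigma\triangle V(f))\cap B|\le\epsilon|B|\log_2|B|. \tag{3.8}$$

When $y^t$ arrives, create the block $\{t\}$ with sample $\{t\}$. If $\sigma$ is a new signature, then $\sigma'=\sigma\setminus\{t\}$ is an old one. Put $F_\sigma=F_{\sigma'}\cup(\sigma\cap\{t\})$. Condition (3.8) is inherited on the old blocks, and it holds with zero error on the new block.

Next, while the last two blocks have equal size, merge them into a block $B$. Choose $A_B$ to meet every set $(V(f)\triangle V(f'))\cap B$ that has at least $\epsilon|B|$ elements. A cut has $d+1$ coefficients, so by Lemma 2c) there are at most $(S+1)^{2(d+1)}$ such sets. Lemma 2d) gives

$$|A_B|\le1+2k^{10}. \tag{3.9}$$

For each new signature $\sigma$, choose a cut $f'$ having that signature. Let $\sigma'$ be the signature of $f'$ before the merge, and let the new $F_\sigma$ be the old $F_{\sigma'}$.

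On the sample of any block not involved in the merge, $\sigma$ and $\sigma'$ agree. Thus (3.8) is inherited there with no added error. On the two halves of $B$, the old invariant applies to $f'$ and gives

$$|(F_\sigma\triangle V(f'))\cap B|\le\epsilon|B|(\log_2|B|-1).$$

If $V(f)\cap A_B=\sigma\cap A_B$, then $(V(f)\triangle V(f'))\cap B$ misses $A_B$, and so has fewer than $\epsilon|B|$ elements. The triangle inequality now proves (3.8) for $B$.

Let $\mathcal F_t$ consist of the sets stored after these merges. Merges only relabel or discard sets, which gives ii). There are never more than $k^3+2$ blocks. By (3.9), $|A|+1\le k^{14}$, and Lemma 2c) gives i). At time $S$ there is a single block, so (3.8) gives iii). The operation count follows from Lemma 2c) and d). ∎

*Lemma 6:* Suppose $v$ has a weak coordinator of length $R_j$ that posts at most $k^7$ cuts at a time. Then it has a strong coordinator of length $S_j$ that posts at most $k^7W$ cuts at a time.

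*Proof:* Apply Lemma 5 to the points received, with $S=S_j$. This is allowed by (3.5). For each $F\in\mathcal F_t$, keep a copy of the weak coordinator that has received, in order, the first $\min(|F|,R_j)$ points indexed by $F$. Post the cuts of all unfinished copies.

The next point satisfies all these cuts and may therefore be passed to any unfinished copy. By ii), each copy needed at the next time is obtained from a current copy by passing it this point or leaving it unchanged. By i), at most $k^7W$ cuts are posted.

Let $f$ be valid at $v$. By iii), there is $F\in\mathcal F_{S_j}$ with

$$|F\triangle V(f)|\le\frac{S_j}{k^3}=\frac{4R_j}{k^2}<\frac{R_j}{2k}. \tag{3.10}$$

If $|F|\ge R_j$, its first $R_j$ points form a run of the weak coordinator in which fewer than $R_j/(2k)$ points satisfy $f$. This is impossible. Hence $|F|<R_j$, and (3.10) gives $|V(f)|<2R_j=S_j/(2k)$. ∎

## IV. A Strongly Polynomial Algorithm

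We first describe a feasibility test, and then use it to solve $(LP)$ and $(P)$.

The hypothesis of Lemma 4 is vacuous at rank 1. Applying Lemmas 4 and 6 alternately, we obtain a weak coordinator of length $R_H$ at the root. The test is as follows.

1. Start the weak coordinator at the root.
2. In each round, use Lemma 2a) to look for a point satisfying its posted cuts. If there is none, report that the tree system is unsolvable. Otherwise pass the point to the coordinator.
3. If all $R_H$ rounds are completed, report that the tree system is solvable.

*Lemma 7:* The test is correct and uses $C(d)2^{O(d\ell)}$ operations. If all data are rational numbers of encoding length at most $\beta$, every number produced has encoding length at most $C(d)2^{O(\ell)}\beta$.

*Proof:* Posted cuts are valid, so a report in step 2 is correct. If the system is unsolvable, the constant cut $-1$ is valid at the root. No point satisfies it. A complete run would then contradict weakness, so a report in step 3 is also correct.

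Let $\Lambda$ bound the work of starting one coordinator or advancing it by one round, excluding its calls to other coordinators. For a weak coordinator, Lemma 2 and (3.6) bound this work by $2^{O(d^3k\log k)}$. By (3.3),

$$k\le2\max(256,\ d+1,\ \sqrt\ell). \tag{4.1}$$

For fixed $d$ we thus have $k\log k=o(\ell)$, and the work is at most $C(d)2^\ell$. For a strong coordinator, Lemma 5 and (3.5) give the bound $2^{O(d(\ell+\gamma))}$. Since $2^{O(d\gamma)}=k^{O(d)}\le C(d)2^\ell$, we obtain $\Lambda\le C(d)2^{O(d\ell)}$.

Store each state of a coordinator as a record with pointers to the states of its subordinate coordinators, and never overwrite a record. Duplicating a coordinator then requires only copying a pointer.

Starting the hierarchy requires at most two starts per ranked node. Advancing a strong coordinator advances at most $W$ weak coordinators of the same rank. Advancing a weak coordinator advances at most $k$ strong coordinators of the next lower rank. One round at the root therefore causes at most $2H(kW)^H$ advances. There are $R_H\le k^{8H}$ rounds, so the total work is at most

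$$k^{O(dH)}\Lambda=2^{O(d(\ell+\gamma))}\Lambda\le C(d)2^{O(d\ell)}. \tag{4.2}$$

It remains to bound the numbers. Each cut or point produced by Lemma 2a), b), or e) is obtained by linear algebra of order $k^{O(1)}$ on its inputs. Call this one *step*. By Cramer's rule and the polynomial bounds for Gaussian elimination [20], a step multiplies the largest encoding length by at most $k^{O(1)}$.

A cut at rank $j$ is obtained from the data in $j$ steps. The points received affect which cuts are selected, but never enter their coefficients. A point supplied at the root requires one further step. A point passed down one rank requires two more, namely a centerpoint and an extension. Every cut and point is therefore at most $3H+1$ steps from the data.

The witnesses in Lemma 2c) require one additional step and are used only for selection. The weights and their sums have $k^{O(1)}$ bits. All encoding lengths are consequently at most $k^{O(H)}\beta\le C(d)2^{O(\ell)}\beta$. ∎

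The choice of $k$ in (3.3) balances two requirements. For fixed $d$, each rank costs a factor polynomial in $\ell$, so there must be only $O(\ell/\log\ell)$ ranks. Elimination within one rank costs $2^{O(k\log k)}$, so $k$ must be somewhat smaller than $\ell$.

*Lemma 8:* Part a) of Theorem 1 holds. For fixed $w$ and rational data, all encoding lengths are polynomial in that of the input.

*Proof:* By linear programming duality, the optimal primal and dual pairs are the solutions of

$$Gz\ge b,\qquad \lambda\ge0,\qquad G^{\top}\lambda=c,\qquad b^{\top}\lambda-c^{\top}z\ge0. \tag{4.3}$$

Take a tree decomposition for $G$ and modify its bags as follows. Replace column $j$ by $z_j$ and the $j$th dual equation. Replace row $i$ by the $i$th primal inequality, $\lambda_i$, and the inequality $\lambda_i\ge0$. Add the last inequality of (4.3) to every bag. This gives a tree decomposition for (4.3) with bags of size at most $3w+4$.

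Lemmas 1 and 7 therefore decide (4.3) in $C(w)s^{O(w)}$ operations. If it has no solution, a test of $Gz\ge b$ distinguishes infeasibility from unboundedness.

Otherwise, go through the inequalities of (4.3) in turn. Replace an inequality by the corresponding equation if the system remains solvable, and delete it if not. A deletion does not enlarge the solution set. Indeed, the segment from an old solution to a new solution violating the deleted inequality would contain a solution at which it is tight.

These changes do not increase the treewidth. After $O(s)$ tests, only equations remain. They are consistent, and each of their solutions satisfies (4.3). Gaussian elimination finds one. Every test uses the original coefficients, so Lemma 7 with $\ell=O(\log s)$ gives the claim on encoding lengths. ∎

*Lemma 9:* Part b) of Theorem 1 holds.

*Proof:* Replace each $g_i$ by a scalar variable $\zeta_i$ constrained to be at least each of its affine pieces. Write every equation as two inequalities. This gives a program (2.4) with at most $C(n+m)L$ rows and columns.

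For each row belonging to stage $i$, form a bag containing that row and the variables $x_i,u_i,\zeta_i,x_{i+1}$. The initial condition belongs to stage 0, and the terminal bags contain $x_N$ and $\zeta_N$. Arranged in time order, these bags form a tree decomposition of width at most $2n+m+1$. Lemma 8 applies.

Let $\pi_{i+1}$ be the optimal multiplier of $A_ix_i+B_iu_i+a_i-x_{i+1}=0$, and put $\pi_0=0$. By duality, $(x_i^*,u_i^*)$ minimizes

$$g_i(x_i,u_i)+\pi_{i+1}^{\top}(A_ix_i+B_iu_i+a_i)-\pi_i^{\top}x_i \tag{4.4}$$

over $Z_i$, with $x_0$ held fixed when $i=0$.

Along any trajectory feasible for $(P-j)$, the sum of (4.4) over its stages equals

$$\sum_{i=(j-1)T}^{jT-1}g_i(x_i,u_i)+\pi_{jT}^{\top}x_{jT}-\pi_{(j-1)T}^{\top}x^*_{(j-1)T}. \tag{4.5}$$

The last term is constant. Hence $p_j=\pi_{jT}$ has the required property for $j<M$. For $j=M$, the claim is the principle of optimality. ∎

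*Example 2:* A multistage stochastic linear program on an explicitly given scenario tree has one copy of (2.2) for each edge. For each of its rows, form a bag containing that row, the states at both ends of the edge, the control, and the cost variable. These bags can be arranged along the scenario tree to form a tree decomposition of width $O(n+m)$. For fixed $n$ and $m$, Theorem 1 thus gives a strongly polynomial algorithm for any number of stages and scenarios.

## V. Discussion

For polyhedral control problems of fixed dimension, the horizon costs only a polynomial number of operations, even when an exact solution is required and the data are arbitrarily ill conditioned. The proof uses the linearity of the coordination terms twice. It allows a valid cut to be split among subproblems in Lemma 3, and it limits the number of violation patterns that must be tracked in Lemma 5.

The result is a complexity bound, and its constants are far too large for practical use. The exponent also grows with the dimension. A bound polynomial in both dimension and horizon would solve Smale's problem in full, since a single stage can contain any linear program. We do not know whether the intermediate bound $C(w)s^{O(1)}$ is possible.

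Finally, the smooth strictly convex costs of [1] are not covered. Lemma 4 needs a finite list of cuts that describes the joined system exactly, and curved costs do not provide one. An extension to quadratic costs with linear constraints is a natural next question.

## References

[1] T.-S. Chang, X.-X. Jin, P. B. Luh, and X. Miao, "Large-scale convex optimal control problems: Time decomposition, incentive coordination, and parallel algorithm," *IEEE Trans. Automat. Contr.*, vol. 35, 1990.

[2] J. K. Ho and A. S. Manne, "Nested decomposition for dynamic models," *Math. Program.*, vol. 6, pp. 121–140, 1974.

[3] S. Smale, "Mathematical problems for the next century," *Math. Intelligencer*, vol. 20, no. 2, pp. 7–15, 1998.

[4] S. Dong, Y. T. Lee, and G. Ye, "A nearly-linear time algorithm for linear programs with small treewidth: A multiscale representation of robust central path," in *Proc. ACM Symp. Theory Comput.*, 2021, arXiv:2011.05365.

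[5] É. Tardos, "A strongly polynomial algorithm to solve combinatorial linear programs," *Oper. Res.*, vol. 34, pp. 250–256, 1986.

[6] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, "Log-barrier interior point methods are not strongly polynomial," *SIAM J. Appl. Algebra Geom.*, vol. 2, pp. 140–178, 2018.

[7] N. Megiddo, "Linear programming in linear time when the dimension is fixed," *J. ACM*, vol. 31, pp. 114–127, 1984.

[8] D. Dadush, Z. K. Koh, B. Natura, N. Olver, and L. A. Végh, "A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column," in *Proc. ACM Symp. Theory Comput.*, 2024.

[9] J. Cslovjecsek, F. Eisenbrand, C. Hunkenschröder, L. Rohwedder, and R. Weismantel, "Block-structured integer and linear programming in strongly polynomial and near linear time," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2021, arXiv:2002.07745.

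[10] G. Kalai, "A subexponential randomized simplex algorithm," in *Proc. ACM Symp. Theory Comput.*, 1992, pp. 475–482.

[11] J. Matoušek, M. Sharir, and E. Welzl, "A subexponential bound for linear programming," *Algorithmica*, vol. 16, pp. 498–516, 1996.

[12] D. S. Hochbaum and J. Naor, "Simple and fast algorithms for linear and integer programs with two variables per inequality," *SIAM J. Comput.*, vol. 23, pp. 1179–1192, 1994.

[13] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, vol. 42, pp. 488–499, 1995.

[14] H. Brönnimann and M. T. Goodrich, "Almost optimal set covers in finite VC-dimension," *Discrete Comput. Geom.*, vol. 14, pp. 463–479, 1995.

[15] A. Bagchi, A. Chaudhary, D. Eppstein, and M. T. Goodrich, "Deterministic sampling and range counting in geometric data streams," *ACM Trans. Algorithms*, vol. 3, no. 2, 2007.

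[16] S. Ben-David, D. Pál, and S. Shalev-Shwartz, "Agnostic online learning," in *Proc. Conf. Learning Theory*, 2009.

[17] H. L. Bodlaender, "A linear-time algorithm for finding tree-decompositions of small treewidth," *SIAM J. Comput.*, vol. 25, pp. 1305–1317, 1996.

[18] H. L. Bodlaender and T. Hagerup, "Parallel algorithms with optimal speedup for bounded treewidth," *SIAM J. Comput.*, vol. 27, pp. 1725–1746, 1998.

[19] V. Kaibel and K. Pashkovich, "Constructing extended formulations from reflection relations," in *Proc. Integer Programming and Combinatorial Optimization*, 2011.

[20] A. Schrijver, *Theory of Linear and Integer Programming*. Chichester: Wiley, 1986.

[21] R. Rado, "A theorem on general measure," *J. London Math. Soc.*, vol. 21, pp. 291–300, 1946.
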